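# THE LIMITS OF CONVEX LOSSES FOR ESTIMATING GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The simple graph maker avoids the irrepresentability condition of the graphical lasso by making two changes: it uses the Dtrace loss, and it reweights the penalty with a pilot estimator. We ask whether a better convex loss would make the pilot unnecessary. We show that the Hessian of every smooth convex loss that targets the precision matrix is within a factor of two of the Hessian of a weighted Dtrace loss. The factor is sharp and free of the dimension. As a consequence, no sign-invariant loss of this kind recovers all graphs with the lasso penalty, or with any weights that have a continuous positive limit. We then determine the best possible loss near independence. Over graphs whose components have at most $m$ edges, the largest spectral distance from the identity that any sign- and permutation-invariant convex loss can tolerate is $(2+o(1))/\sqrt m$. The Dtrace loss attains this radius, and the likelihood attains half of it.

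*Key words and phrases:* Convex loss, Dtrace loss, exact recovery, Gaussian graphical model, irrepresentable conditions, pilot estimator.

## 1. Introduction

Consider $n$ independent observations from $N_p(\mu,\Sigma^*)$, and let $\Theta^*=(\Sigma^*)^{-1}$. The nonzero off-diagonal entries of $\Theta^*$ are the edges of the conditional independence graph. A common way to estimate this graph is to minimize a convex loss plus an $\ell_1$ penalty. The negative log-likelihood gives the graphical lasso (Yuan and Lin (2007)). The Dtrace loss (Zhang and Zou (2014)), which is the Gaussian score matching loss (Hyvärinen (2005)), gives a quadratic problem. Both estimators are symmetric and require only one convex program. However, each needs an irrepresentability condition to recover the graph (Ravikumar et al. (2011); Zhang and Zou (2014)).

Yin, Song and Zou (2024) attribute such obstacles partly to the loss and partly to the penalty, and their simple graph maker (SGM) changes both. It combines the Dtrace loss with adaptive weights computed from a pilot estimator. This removes the irrepresentability condition, at the price of a second fit and a second tuning parameter.

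The irrepresentability condition is a statement about the Hessian of the loss, and there are infinitely many convex losses to choose from. It is therefore natural to ask whether one of them needs no pilot and, if not, whether any of them improves on Dtrace. We obtain three results:

1. every convex loss for the precision matrix has the curvature of a weighted Dtrace loss, up to a sharp factor of two;
2. no sign-invariant convex loss recovers all graphs with the lasso penalty;
3. near independence, the Dtrace loss has the largest recovery radius among all sign- and permutation-invariant convex losses, including the leading constant.

Section 2 defines the class of losses and reviews earlier work. Section 3 states the main results. Section 4 shows what changes outside the class. All proofs are in the appendix.

## 2. Methodology

### 2.1. Notation

We work in the space of symmetric $p\times p$ matrices, with inner product $\langle D,E\rangle=\operatorname{tr}(DE)$. The Frobenius, spectral and entrywise $\ell_1$ norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $\circ$ is the Hadamard product. Let $e_i$ be the $i$th coordinate vector, and write $x\vee y=xy^T+yx^T$. Directional derivatives of a map $F$ are written $F'[D]$ and $F''[D,E]$.

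Let $S=\{(i,j):\theta^*_{ij}\ne0\}$. For a self-adjoint operator $\Gamma$ on symmetric matrices, we write $\Gamma(D,E)=\langle\Gamma D,E\rangle$. Its blocks with respect to $S$ and $S^c$ are $\Gamma_{SS}$ and $\Gamma_{S^cS}$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

### 2.2. Convex precision losses

A *convex precision loss* is a function

$$L(\Theta,\Sigma)=\langle F(\Theta),\Sigma\rangle-g(\Theta),\qquad \Theta\succ0, \tag{2.1}$$

where the symmetric matrix $F$ and the scalar $g$ are twice continuously differentiable, and

(C1). $L(\cdot,\Sigma)$ is convex for every $\Sigma\succeq0$;

(C2). $\Sigma^{-1}$ is the unique minimizer of $L(\cdot,\Sigma)$ for every $\Sigma\succ0$.

Convexity and (C2) are the requirements that led Zhang and Zou (2014) to the Dtrace loss. Examples are the likelihood, the Dtrace loss and the pseudo-likelihood:

$$L_G=\operatorname{tr}(\Theta\Sigma)-\log\det\Theta,\qquad L_D=\tfrac12\operatorname{tr}(\Theta\Sigma\Theta)-\operatorname{tr}\Theta,\qquad L_P=\sum_j\Big\{\frac{(\Theta\Sigma\Theta)_{jj}}{\theta_{jj}}-\log\theta_{jj}\Big\}.$$

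Another example is the *weighted Dtrace loss* $\frac12\operatorname{tr}(A\Theta\Sigma\Theta)-\operatorname{tr}(A\Theta)$, with $A\succ0$. Its Hessian form is $\operatorname{tr}(AD\Sigma D)$.

**Remark 1.** The form (2.1) covers every smooth convex M-estimator that targets the precision matrix without distributional assumptions. Let $\ell(\Theta,x)$ be convex and twice continuously differentiable in $\Theta$. Suppose that $E\ell(\cdot,X)$ is uniquely minimized at $\operatorname{cov}(X)^{-1}$ whenever $X$ is centered, finitely supported and has a nonsingular covariance. Then $n^{-1}\sum_i\ell(\Theta,X_i-\bar X)$ equals $L(\Theta,\hat\Sigma)$ for a convex precision loss $L$, up to a term free of $\Theta$. Here $\hat\Sigma$ is the sample covariance matrix. This is an instance of Osband's principle (Osband (1985); Fissler and Ziegel (2016)).

We call $L$ *sign invariant* if $L(U\Theta U^T,U\Sigma U^T)=L(\Theta,\Sigma)$ for all diagonal $U$ with entries $\pm1$. We call it *fully invariant* if this holds for all signed permutation matrices $U$. The losses $L_G$, $L_D$ and $L_P$ are fully invariant.

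We study the estimator

$$\hat\Theta\in\operatorname*{argmin}_{\Theta\succ0}\ L(\Theta,\hat\Sigma)+\lambda\|\hat W\circ\Theta\|_1, \tag{2.2}$$

where $\hat W$ is symmetric and nonnegative with zero diagonal. The weights are *regular* if $\hat W\to W(\Theta^*)$ in probability for a continuous function $W=(w_{ij})$ with positive off-diagonal entries. The *plain lasso* has $\hat w_{ij}=1$ for $i\ne j$. The usual variance weights $(\hat\Sigma_{ii}\hat\Sigma_{jj})^{1/2}$ are also regular. The SGM weights are not, because they diverge on $S^c$.

We say that (2.2) *recovers* $\Theta^*$ if, for some choice of $\lambda$, the estimator is consistent and has support $S$ with probability tending to one. Here $n\to\infty$ with $p$ fixed, and $\lambda$ may depend on the data and on $\Theta^*$. Thus a failure to recover cannot be repaired by more data or better tuning.

Let $\Gamma_\Theta$ be the Hessian of $L(\cdot,\Sigma)$ at $\Theta$, for $\Sigma=\Theta^{-1}$. It is positive definite by Theorem 1 below. With $\Gamma=\Gamma_{\Theta^*}$ and $W=W(\Theta^*)$, define the *irrepresentability index* $H_L$ by

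$$\Delta=\Gamma_{SS}^{-1}(W\circ\operatorname{sign}\Theta^*),\qquad Z=\Gamma\Delta,\qquad H_L(\Theta^*)=\max_{(i,j)\in S^c}\frac{|Z_{ij}|}{w_{ij}}. \tag{2.3}$$

The matrix $\Delta$ is supported on $S$, and an empty maximum is zero.

### 2.3. Comparison with related results

Earlier work on irrepresentability for precision matrices treats one loss at a time. Meinshausen (2008) gives a four-variable example on which the graphical lasso fails, and Heinävaara et al. (2016) show that several $\ell_1$ methods fail on latent variable models. Zhang and Zou (2014) compare the conditions for $L_D$ and $L_G$ on a small example. Lin, Drton and Shojaie (2016) analyze regularized score matching under such a condition. Montanari and Pereira (2009) study analogous failures for Ising models. Their examples include two hubs with many common neighbors, a graph that we also use. The known remedies include adaptive weights (Zou (2006); Yin, Song and Zou (2024)) and nonconvex penalties (Loh and Wainwright (2017)).

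In the literature on scoring rules, Reid and Williamson (2010) show that convexity limits how fast the curvature of a binary composite loss can vary. Inequality (3.2) below is a matrix result in the same spirit. Finocchiaro and Frongillo (2018) study the existence of convex losses for scalar functionals. To our knowledge, no earlier result describes the curvature, or bounds the recovery region, of all convex losses for the precision matrix.

## 3. Theory

We begin with a version of the standard link between the index and recovery (Zhao and Yu (2006); Zou (2006); Wainwright (2009)).

**Proposition 1.** *Let $L$ be a convex precision loss and let the weights be regular.*

*(a) If $H_L(\Theta^*)<1$, then (2.2) recovers $\Theta^*$ whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$.*

*(b) If $H_L(\Theta^*)>1$, then (2.2) does not recover $\Theta^*$. Indeed, for any $\delta_n\to0$, the probability that some $\lambda\ge0$ yields a minimizer with support $S$ and $\|\hat\Theta-\Theta^*\|_F\le\delta_n$ is at most $1/2+o(1)$.*

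Our first theorem shows that (C1) and (C2) leave little freedom in the Hessian. It assumes no invariance.

**Theorem 1.** *Let $L$ be a convex precision loss, $\Theta\succ0$, $\Sigma=\Theta^{-1}$ and $A=\nabla g(\Theta)$. Then $A\succ0$ and, for every symmetric $D$,*

$$\operatorname{tr}(AD\Sigma D)\le\Gamma_\Theta(D,D)\le2\operatorname{tr}(AD\Sigma D). \tag{3.1}$$

*Furthermore, if $e^{-r}\Theta\preceq\Theta'\preceq e^{r}\Theta$, then*

$$e^{-4r}\,\Gamma_\Theta(D,D)\le\Gamma_{\Theta'}(D,D)\le e^{4r}\,\Gamma_\Theta(D,D). \tag{3.2}$$

Both constants in (3.1) are sharp. The lower bound is an equality for $L_D$, where $A=I$, and for $L_G$, where $A=\Sigma$. The upper bound is an equality for $L_P$ whenever $D$ has zero diagonal.

**Remark 2.** The likelihood Hessian $D\mapsto\Sigma D\Sigma$ contains two copies of $\Sigma$. By (3.1), a convex loss can replace one of them but must keep the other. For instance, let $u$ and $v$ be orthonormal eigenvectors of $\Sigma$ for its largest and smallest eigenvalues, and let $\kappa$ be its condition number. Applying (3.1) to $(u\vee v)/\sqrt2$ and $vv^T$ shows that $\Gamma_\Theta$ has condition number at least $\kappa/4$. The Dtrace loss has condition number $\kappa$, and the likelihood has $\kappa^2$.

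The next theorem shows that no choice of $A$ can compensate for the remaining copy.

**Theorem 2.** *Let $p\ge180$. For every sign-invariant convex precision loss and all regular weights, there is a $\Theta^*$ with $H_L(\Theta^*)>1$, so that (2.2) does not recover $\Theta^*$. It can be chosen with condition number below $83$ and with all edges among the first $180$ variables.*

In contrast, for fixed $p$ the SGM recovers every $\Theta^*$ (Yin, Song and Zou (2024, Theorem 2)). Thus no sign-invariant convex precision loss can substitute for its diverging weights.

We now ask which loss tolerates the most dependence. Let $\mathcal U(m,\epsilon)$ be the set of $p\times p$ precision matrices with $\|\Theta^*-I\|_2\le\epsilon$ whose graphs have at most $m$ edges in each connected component. The *recovery radius* $\epsilon_L(m,p)$ is the supremum of all $\epsilon<1$ such that the plain lasso with loss $L$ recovers every member of $\mathcal U(m,\epsilon)$.

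**Theorem 3.** *Let $m$ exceed an absolute constant and let $p\ge m^{3/2}$.*

*(a) There is a single matrix $\Theta^*\in\mathcal U\big(m,(2+Cm^{-1/4})/\sqrt m\big)$ that the plain lasso fails to recover with every fully invariant convex precision loss. Hence all such losses satisfy*

$$\epsilon_L(m,p)\le\frac{2+Cm^{-1/4}}{\sqrt m}.$$

*(b) The Dtrace loss and the likelihood satisfy*

$$\epsilon_{L_D}(m,p)=\frac{2+O(m^{-1/2})}{\sqrt m},\qquad \epsilon_{L_G}(m,p)=\frac{1+O(m^{-1/2})}{\sqrt m}.$$

**Remark 3.** The constant in part (a) does not depend on the loss, which may therefore be designed with knowledge of $m$, $p$ and $\Theta^*$. The matrix $\Theta^*$ has maximum degree $d\sim m/2$ and condition number $1+O(d^{-1/2})$. Thus all these losses fail on a common model whose condition number is arbitrarily close to one. We do not claim that Dtrace is the only loss attaining the constant $2$.

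## 4. Examples

### 4.1. Power losses

The origin of the constant $2$ can be seen in the family

$$\frac{\operatorname{tr}(\Theta^\alpha\Sigma)}{\alpha}-\frac{\operatorname{tr}(\Theta^{\alpha-1}-I)}{\alpha-1},$$

where the last term is read as $\log\det\Theta$ when $\alpha=1$. Table 1 lists three members.

Table 1. Hessians of three power losses at $\Sigma=\Theta^{-1}$.

| $\alpha$ | Loss | $\Gamma_\Theta D$ | $c_\alpha$ | Convex |
|---|---|---|---|---|
| 1 | Likelihood | $\Sigma D\Sigma$ | $1$ | Yes |
| 2 | Dtrace | $(\Sigma D+D\Sigma)/2$ | $1/2$ | Yes |
| 3 | Cubic | $(\Sigma D\Theta+D+\Theta D\Sigma)/3$ | $0$ | No |

If $\Theta=I-B$ with $\|B\|_2\le\epsilon\le1/2$, then in each case

$$\|\Gamma_\Theta D-D-c_\alpha(BD+DB)\|_F\le C\epsilon^2\|D\|_F. \tag{4.1}$$

The first-order term vanishes at $\alpha=3$. By (A.10) below, the cubic loss has index $O(\epsilon^2\sqrt m)$ on $\mathcal U(m,\epsilon)$. This stays below one up to a radius of order $m^{-1/4}$. However, $\Theta\mapsto\Theta^\alpha$ ceases to be matrix convex beyond $\alpha=2$. Theorem 3 shows that leaving the power family does not remove this barrier.

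### 4.2. A loss that relies on normality

The losses in Remark 1 are valid for all distributions. This requirement cannot be dropped. Suppose $\mu=0$, and apply the exponential loss of Shah, Shah and Wornell (2021) to the observations that fall in a cube:

$$L_E(\Theta)=\frac1n\sum_{i=1}^n1\{X_i\in[-1,1]^p\}\exp\Big(\frac12X_i^T\Theta X_i-\frac16\operatorname{tr}\Theta\Big).$$

This loss is convex and is invariant under signed permutations.

**Proposition 2.** *For Gaussian data, the plain lasso with loss $L_E$ recovers every $\Theta^*$ whenever $\lambda\to0$ and $\sqrt n\lambda\to\infty$.*

The estimator is not practical in high dimensions. Even at $\Theta^*=I$, it uses a fraction of the sample that is exponentially small in $p$.

## 5. Conclusion

We have separated the contributions of the two ingredients of the SGM. Replacing the likelihood by the Dtrace loss asymptotically doubles the recovery radius near independence, and no fully invariant convex precision loss gains more. The removal of the irrepresentability condition is due to the weights. Theorem 1 needs no invariance, but our proof of Theorem 2 uses sign invariance, and we do not know whether that assumption can be removed. We also leave open whether a loss that relies on normality can avoid irrepresentability with a sample size of order $\log p$.

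## Appendix

### A.1. Proofs

**Proof of the claim in Remark 1.** Fix $\Theta$ and put $T(x)=(x,xx^T-\Theta^{-1})$. Suppose that $\sum_kc_kT(x_k)=0$ for finitely many points $x_k$ and reals $c_k$. There is a finitely supported law $\nu$ with $\int T\,d\nu=0$ that charges every $x_k$. To construct it, put small equal masses on $\pm x_k$ and supply the remaining covariance by symmetric pairs of points.

For small $t$, the measure $\nu+t\sum_kc_k\delta_{x_k}$ is, after normalization, another centered law with covariance $\Theta^{-1}$. The first-order conditions for the two laws give $\sum_kc_k\nabla\ell(\Theta,x_k)=0$. Hence $\nabla\ell(\Theta,x)$ is linear in $T(x)$. Integrating from $I$ to $\Theta$,

$$\ell(\Theta,x)-\ell(I,x)=x^TF(\Theta)x+b(\Theta)^Tx-g(\Theta).$$

The coefficients are twice continuously differentiable, because they are fixed linear combinations of values of the left side. The linear term averages to zero under centered laws. Every $\Sigma\succeq0$ is the covariance of a finitely supported centered law, so (C1) and (C2) follow. ∎

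**Proof of Theorem 1.** Taking $\Sigma=0$ in (C1) shows that $g$ is concave. Taking $\Sigma=tvv^T$ with $t\to\infty$ shows that $v^TFv$ is convex for every $v$. From now on $\Sigma=\Theta^{-1}$.

By (C2), $g'[D]=\langle F'[D],\Theta^{-1}\rangle$ for all $\Theta$. Differentiating this identity gives

$$\Gamma_\Theta(D,E)=\langle F''[D,E],\Sigma\rangle-g''[D,E]=\langle F'[D],\Sigma E\Sigma\rangle. \tag{A.1}$$

Thus $\Gamma_\Theta D=\Sigma F'[D]\Sigma$ and $\langle A,D\rangle=\Gamma_\Theta(D,\Theta)$. Since $\Gamma_\Theta$ is self-adjoint,

$$A=\Gamma_\Theta\Theta,\qquad \Theta A\Theta=F'[\Theta]. \tag{A.2}$$

The convexity properties of $F$ and $g$ give

$$F''[D,D]\succeq0,\qquad\langle F''[D,D],\Sigma\rangle\le\Gamma_\Theta(D,D). \tag{A.3}$$

By (A.1), $\Gamma_\Theta$ is continuously differentiable in $\Theta$. Its derivative in direction $V$ is

$$\partial_V\Gamma_\Theta(D,E)=\langle F''[D,V],\Sigma E\Sigma\rangle-\Gamma_\Theta(D,V\Sigma E+E\Sigma V). \tag{A.4}$$

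For invertible $U$, the function $L(U\Theta U^T,U^{-T}\Sigma U^{-1})$ is again a convex precision loss, and (3.1) is preserved by this change of variables. It therefore suffices to prove each inequality in (3.1) at $\Theta=I$, for all losses.

*Step 1: $A\succeq0$.* For $V\succ0$, the function $t\mapsto g(tV)$ has derivative $t\Gamma_{tV}(V,V)\ge0$. By concavity, for $t\ge1$,

$$g(V)\le g(tV)\le g(\Theta)+\langle A,tV-\Theta\rangle.$$

Letting $t\to\infty$ gives $\langle A,V\rangle\ge0$.

*Step 2: the upper bound.* Let $A_t=\nabla g(tI)$ and $\phi(t)=t\langle F'(tI)[D],D\rangle$, so that $\phi(1)=\Gamma_I(D,D)$. Differentiate the second identity in (A.2) in direction $D$ at $tI$, and pair the result with $D$. This gives

$$\phi'(t)=2t\operatorname{tr}(A_tD^2)+t^2g''(tI)[D,D]\le2\operatorname{tr}(tA_tD^2).$$

By (A.2) and (A.3), $tA_t=F'(tI)[I]$ is nondecreasing in the semidefinite order. Hence $\phi'(t)\le2\operatorname{tr}(A_1D^2)$ on $(0,1]$, and it remains to show that $\phi(0+)=0$.

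Fix $v$ and let $f=v^TFv$. For every $V\succ0$, the limit of $f(tV)$ as $t\downarrow0$ is the value at $0$ of the closure of the convex function $f$ (Rockafellar (1970, Theorem 7.5)). In particular, the limit does not depend on $V$ and is not $-\infty$. It is not $+\infty$ either, because $f(tI)$ has derivative $tv^TA_tv\ge0$. For $\|D\|_2<1$, convexity gives

$$f(tI)-f(t(I-D))\le tf'(tI)[D]\le f(t(I+D))-f(tI),$$

and both ends tend to zero. Therefore $tF'(tI)[D]\to0$, which proves the upper bound in (3.1).

*Step 3: a sign property.* We claim that

$$v^T(\Gamma_IP)v\le0\quad\text{whenever } P\succeq0\text{ and }Pv=0. \tag{A.5}$$

In the terminology of Schneider and Vidyasagar (1970), this says that $-\Gamma_I$ is cross-positive.

Let $v$ have unit length. Put $\Theta_t=I+tP$, $G(t)=g(\Theta_t)$, and now $A_t=\nabla g(\Theta_t)$. Since $\Theta_tv=v$, (A.1) gives

$$\psi(t):=v^TF'(\Theta_t)[P]v=\Gamma_{\Theta_t}(P,vv^T).$$

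The function $\psi$ is nondecreasing by (A.3). The Cauchy–Schwarz inequality, Step 2 and $P\Theta_t^{-1}P\preceq P/t$ yield

$$\psi(t)^2\le4\operatorname{tr}(A_tP\Theta_t^{-1}P)\,v^TA_tv\le4G'(t)\frac{\operatorname{tr}A_t}{t}.$$

The function $G$ is concave and nondecreasing. So $0\le G'(t)\le G'(0)$, and $G(t)/t$ has a finite limit. Since $\Theta_t-I/2=\frac14\Theta_{4t}+\frac34(I/3)$, the concavity of $g$ gives

$$\tfrac12\operatorname{tr}A_t\le G(t)-g(\Theta_t-I/2)\le G(t)-\tfrac14G(4t)-\tfrac34g(I/3)=o(t).$$

Thus $\psi(t)\to0$ as $t\to\infty$. It follows that $\psi(0)\le0$, which is (A.5).

*Step 4: the lower bound.* Write $\Gamma=\Gamma_I$, so that $A=\Gamma I$. Let $D=\sum_kd_kP_k$ be the spectral decomposition, with $\sum_kP_k=I$. In analogy with the dissipation function of Lindblad (1976), define

$$K=-\sum_k(D-d_kI)(\Gamma P_k)(D-d_kI)=D(\Gamma D)+(\Gamma D)D-\Gamma(D^2)-DAD.$$

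Since $P_k(D-d_kI)=0$, (A.5) gives $K\succeq0$. Hence

$$0\le\operatorname{tr}K=2\Gamma(D,D)-2\operatorname{tr}(AD^2),$$

which is the lower bound in (3.1).

*Step 5: the comparison (3.2).* At $\Theta=I$, apply (A.4) to both sides of $\partial_D\Gamma(V,D)=\partial_D\Gamma(D,V)$. We obtain

$$\langle F''[D,V],D\rangle=\langle F''[D,D],V\rangle+2\Gamma(V,D^2)-\Gamma(D,DV+VD).$$

Substituting this in (A.4) with $E=D$ gives

$$\partial_V\Gamma(D,D)=\langle F''[D,D]-2(K+DAD),V\rangle.$$

Both $F''[D,D]$ and $2(K+DAD)$ are positive semidefinite. The first has trace at most $\Gamma(D,D)$, by (A.3). The second has trace $4\Gamma(D,D)-2\operatorname{tr}(AD^2)\le3\Gamma(D,D)$, by Step 2. After a change of variables, we conclude that at every $\Theta$,

$$|\partial_V\Gamma_\Theta(D,D)|\le4\|\Theta^{-1/2}V\Theta^{-1/2}\|_2\,\Gamma_\Theta(D,D).$$

Write $\Theta'=\Theta^{1/2}e^M\Theta^{1/2}$ with $\|M\|_2\le r$. Gronwall's inequality along the path $\Theta^{1/2}e^{tM}\Theta^{1/2}$ proves (3.2).

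Finally, suppose that $\Gamma_\Theta(D,D)=0$. By (3.2) and (A.1), $F'[D]$ vanishes everywhere, and so does $g'[D]$. The uniqueness in (C2) then forces $D=0$. Thus $\Gamma_\Theta$ is positive definite, and the upper bound with $D=vv^T$ gives $A\succ0$. ∎

**Proof of Proposition 1.** Let $\Gamma=\Gamma_{\Theta^*}$ and $M=\Gamma_{S^cS}\Gamma_{SS}^{-1}$. By (A.1),

$$\xi:=\nabla L(\Theta^*,\hat\Sigma)=\Gamma\{\Theta^*(\hat\Sigma-\Sigma^*)\Theta^*\}.$$

Hence $\sqrt n\xi$ has a centered Gaussian limit that is nondegenerate on the symmetric matrices.

Let $\hat\Theta$ have support $S$ and lie within $\delta_n\to0$ of $\Theta^*$. For large $n$ it has the signs of $\Theta^*$. Write $\nabla L(\hat\Theta,\hat\Sigma)=\xi+\bar\Gamma(\hat\Theta-\Theta^*)$, where $\bar\Gamma$ is the Hessian averaged over the segment. Uniformly in such $\hat\Theta$, we have $\bar M:=\bar\Gamma_{S^cS}\bar\Gamma_{SS}^{-1}=M+o_P(1)$.

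The optimality condition is $\nabla L(\hat\Theta,\hat\Sigma)+\lambda\hat Z=0$, with $\hat Z_S=\hat W\circ\operatorname{sign}\Theta^*$ and $|\hat Z_{ij}|\le\hat w_{ij}$ on $S^c$. Eliminating $\hat\Theta-\Theta^*$ gives

$$\xi_{S^c}-\bar M\xi_S=\lambda(\bar M\hat Z_S-\hat Z_{S^c}),\qquad \bar M\hat Z_S=Z_{S^c}+o_P(1). \tag{A.6}$$

For (a), minimize the objective over matrices supported on $S$. The objective is convex and converges locally uniformly to $L(\cdot,\Sigma^*)$. So the restricted minimizer exists with probability tending to one and is consistent. Define $\hat Z=-\nabla L(\hat\Theta,\hat\Sigma)/\lambda$. By (A.6), $\hat Z_{S^c}=Z_{S^c}+o_P(1)$, which is strictly feasible with probability tending to one. The restricted minimizer then solves (2.2). It is the only solution, because the objective is convex and is strictly convex near $\Theta^*$.

For (b), choose $(i,j)\in S^c$ with $|Z_{ij}|>w_{ij}$. On the event in question, apart from a set of vanishing probability, (A.6) forces

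$$\operatorname{sign}(Z_{ij})\sqrt n\,(\xi_{S^c}-M\xi_S)_{ij}\ge-o_P(1).$$

The left side has a centered nondegenerate normal limit, so the probability is at most $1/2+o(1)$. ∎

**Proof of Theorem 2.** Let $G$ be the Gram matrix of the $90$ unit vectors $(e_k\pm e_l)/\sqrt2$, $1\le k<l\le10$. It has rank $10$, its nonzero eigenvalues equal $9$, and its off-diagonal entries are at most $1/2$ in absolute value. Set

$$\Sigma_1=0.9\,G+0.1\,I,\qquad\Sigma_0=\operatorname{diag}(\Sigma_1,\Sigma_1,I_{p-180}),\qquad\Theta_0=\Sigma_0^{-1}.$$

The matrix $\Sigma_0$ has unit diagonal and condition number $82$. Let $\Gamma=\Gamma_{\Theta_0}$ and $A=\nabla g(\Theta_0)$.

Choose $i\le180$ to maximize $A_{ii}$, and write $a=A_{ii}$. Let $J$ be the one of the first two blocks that does not contain $i$. Define $Q\succ0$ on $\mathbb R^J$ by $x^TQx=\Gamma(e_i\vee x,e_i\vee x)$, and let $R=Q^{-1}$. For $D=e_i\vee x$ we have $\operatorname{tr}(AD\Sigma_0D)=a\,x^T\Sigma_1x+x^TAx$. Theorem 1 therefore gives

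$$Q\succeq0.9\,aG,\qquad R_{ll}\ge\frac1{Q_{ll}}\ge\frac1{4a}\quad(l\in J).$$

Put $w_l=w_{il}(\Theta_0)$. We claim that some $j\in J$ satisfies

$$\sum_{l\ne j}|R_{jl}|w_l>R_{jj}w_j. \tag{A.7}$$

Suppose not. Dividing by $w_j$, summing over $j$, and using $w_l/w_j+w_j/w_l\ge2$, we get $\sum_j\sum_{l\ne j}|R_{jl}|\le\operatorname{tr}R$. Therefore

$$0.9\,a\operatorname{tr}(RG)\ge0.9\,a\cdot\tfrac12\operatorname{tr}R\ge0.9\cdot\tfrac{90}{8}>10.$$

But $0.9\,aR^{1/2}GR^{1/2}\preceq I$ has rank $10$, so its trace is at most $10$. This contradiction proves (A.7).

Choose $\sigma_l\in\{\pm1\}$ with $\sigma_lR_{jl}=|R_{jl}|$ for $l\in J\setminus\{j\}$, and set the other entries of $\sigma$ to zero. Let $\Theta^*=\Theta_0+\eta\,e_i\vee\sigma$ with $\eta>0$ small. Its support $S$ and its signs do not depend on $\eta$, and $(i,j)\notin S$. As $\eta\downarrow0$, the matrices $\Delta$ and $Z$ in (2.3) converge to those computed from $\Gamma$ and $W(\Theta_0)$ with this support and these signs. We work with the limits.

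Write $\Delta=\Delta_0+e_i\vee x$, where $\Delta_0$ is supported on the support of $\Theta_0$, $x\in\mathbb R^J$ and $x_j=0$. Changing the signs of all variables in $J$ fixes $\Theta_0$ and $\Delta_0$, and negates $e_i\vee e_l$ for $l\in J$. By sign invariance, $\Gamma(\Delta_0,e_i\vee e_l)=0$.

Hence $z=(Z_{il})_{l\in J}$ equals $Qx/2$, so that $(Rz)_j=0$. Since $z_l=w_l\sigma_l$ for $l\ne j$, (A.7) gives

$$|z_j|=\frac{1}{R_{jj}}\sum_{l\ne j}|R_{jl}|w_l>w_j.$$

Thus $H_L(\Theta^*)>1$ for all small $\eta$, and Proposition 1(b) applies. ∎

**Proof of Theorem 3.** Let $k=\lfloor m/4\rfloor$ and $N=\lceil\sqrt k\rceil+1$. For large $m$ we have $N(k+1)\le p$, so we can choose $N$ disjoint stars with $k$ leaves each. Let $h_j$ be the coordinate vector of the $j$th hub. Let $v_j$ be the indicator vector of its leaves, divided by $\sqrt k$. For $0<\epsilon\le2/\sqrt k$, define

$$\Theta^\circ=I-\epsilon\sum_{j=1}^Nh_j\vee v_j,\qquad\Theta^*=\Theta^\circ-\epsilon^2(h_1\vee v_2+h_2\vee v_1). \tag{A.8}$$

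Then $\Theta^*\in\mathcal U(m,\epsilon+\epsilon^2)$. Its first two hubs are not adjacent and have $2k$ common neighbors.

*Part (a).* By full invariance, $\nabla g(I)$ is a multiple of $I$, and $\Gamma_I$ acts as a scalar on matrices with zero diagonal. Rescale $L$ so that this scalar is one. Then (3.1) places the spectrum of $\Gamma_I$ in $[1/2,2]$. By (3.2), the map $\Theta\mapsto\Gamma_\Theta$ is Lipschitz from the spectral norm to the operator norm on $\{\|\Theta-I\|_2\le1/2\}$, with an absolute constant.

Put $u_1=h_1$, $u_2=v_1$, $u_3=h_2$, and

$$D_1=u_2\vee u_3,\qquad D_2=u_1\vee u_3,\qquad D_3=u_1\vee u_2.$$

These matrices have zero diagonal and squared Frobenius norm $2$. Whenever $\{a,b,c\}=\{1,2,3\}$, they satisfy $D_bD_c+D_cD_b=D_a$. The main step is to prove that

$$\Gamma_{\Theta^\circ}(D_1,D_2)\ge\epsilon\,(1-C\epsilon-CN^{-1/2}). \tag{A.9}$$

For $0\le t\le\epsilon$, let $\Theta_t=\Theta^\circ+(\epsilon-t)D_3$ and $\psi(t)=\Gamma_{\Theta_t}(D_1,D_2)$. At $t=0$ the first hub is isolated. Changing its sign fixes $\Theta_0$ and $D_1$ and negates $D_2$, so $\psi(0)=0$.

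Fix $t$, and evaluate $F''$, $\Gamma$ and $\Sigma=\Theta_t^{-1}$ at $\Theta_t$. For $\{a,b,c\}=\{1,2,3\}$, define

$$T_c=\langle F''[D_a,D_b],\Sigma D_c\Sigma\rangle.$$

By (A.4) and the Lipschitz bound, $\partial_{D_c}\Gamma(D_a,D_b)=T_b-2+O(\epsilon)$. The left side is symmetric in $a$ and $b$. Hence $T_1$, $T_2$ and $T_3$ agree up to $O(\epsilon)$, and

$$\psi'(t)=2-T_2+O(\epsilon).$$

We now bound $T_2$. Let $q_u(D)=u^T\Sigma F''[D,D]\Sigma u\ge0$ and $q_{ab}=q_{u_a}(D_b)$. By (A.3), the sum of $q_u(D_b)$ over any orthonormal family of vectors $u$ is at most

$$\|\Sigma\|_2\,\Gamma(D_b,D_b)\le\beta:=2+C\epsilon.$$

In particular, $q_{1b}+q_{2b}+q_{3b}\le\beta$. Full invariance gives $F(U\Theta U^T)=UF(\Theta)U^T$ for permutations $U$. Permuting the stars $2,\ldots,N$ fixes $\Theta_t$ and $D_3$, so the numbers $q_{h_j}(D_3)$, $j\ge2$, are all equal. Thus

$$q_{33}\le\beta/(N-1).$$

For $\gamma>0$, let $y_\pm=\gamma u_a\pm u_b/\gamma$, so that $D_c=(y_+y_+^T-y_-y_-^T)/2$. Each bilinear form $y^T\Sigma F''[\cdot,\cdot]\Sigma y$ is positive semidefinite. Two applications of the Cauchy–Schwarz inequality give

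$$|T_c|\le\tfrac12\sum_\pm\{q_{y_\pm}(D_a)q_{y_\pm}(D_b)\}^{1/2}\le\{(\gamma^2q_{aa}+\gamma^{-2}q_{ba})(\gamma^2q_{ab}+\gamma^{-2}q_{bb})\}^{1/2}.$$

For $c=3$, take $\gamma=1$. For $c=1,2$, take the infimum over $\gamma$, which is $\sqrt{q_{aa}q_{bb}}+\sqrt{q_{ab}q_{ba}}$, and use the bound on $q_{33}$. We obtain

$$|T_1|\le\sqrt{q_{23}q_{32}}+CN^{-1/2},\qquad|T_2|\le\sqrt{q_{13}q_{31}}+CN^{-1/2},\qquad T_3^2\le(\beta-q_{31})(\beta-q_{32}).$$

Let $\tau=|T_2|-C(\epsilon+N^{-1/2})$, with $C$ large enough. If $\tau>0$, multiplying the three bounds gives

$$\tau^6\le\{q_{13}q_{23}\}\{q_{31}(\beta-q_{31})\}\{q_{32}(\beta-q_{32})\}\le(\beta/2)^6.$$

Hence $|T_2|\le1+C(\epsilon+N^{-1/2})$ in all cases. Integrating $\psi'$ over $[0,\epsilon]$ proves (A.9).

We now compute the index at $\Theta^*$. Its off-diagonal sign matrix is

$$s=-\sqrt k\Big(\sum_{j=1}^Nh_j\vee v_j+h_1\vee v_2+h_2\vee v_1\Big),\qquad\|s\|_F^2=2k(N+2).$$

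Since $\Gamma_Is=s$, the matrix $\Delta$ in (2.3) satisfies $\|\Delta-s\|_F\le C\epsilon\|s\|_F$. Moreover, $\Gamma_I(D_2,\cdot)$ vanishes on matrices supported on $S$, and $\|\Theta^*-\Theta^\circ\|_2=\epsilon^2$. The Lipschitz bound therefore gives

$$\Gamma_{\Theta^*}(D_2,\Delta)=\Gamma_{\Theta^\circ}(D_2,s)+O(\epsilon^2\sqrt{kN}).$$

Changing the signs of the whole first star shows that $\Gamma_{\Theta^\circ}(D_2,h_j\vee v_j)=0$ for every $j$. Exchanging the first two stars shows that $\Gamma_{\Theta^\circ}(D_2,h_1\vee v_2)=\Gamma_{\Theta^\circ}(D_2,D_1)$. Thus

$$\Gamma_{\Theta^\circ}(D_2,s)=-2\sqrt k\,\Gamma_{\Theta^\circ}(D_1,D_2).$$

The entry of $Z$ indexed by the first two hubs is $\Gamma_{\Theta^*}(D_2,\Delta)/2$. By (A.9), for an absolute constant $C_1>0$,

$$H_L(\Theta^*)\ge\epsilon\sqrt k\,(1-CN^{-1/2}-C\epsilon\sqrt N)\ge\epsilon\sqrt k\,(1-C_1k^{-1/4}).$$

Take $\epsilon=(1+2C_1k^{-1/4})/\sqrt k$. For large $m$, we have $H_L(\Theta^*)>1$ for every $L$ in the class, and $\epsilon+\epsilon^2\le(2+Cm^{-1/4})/\sqrt m$. Proposition 1(b) proves (a).

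*Part (b).* Consider any loss in Table 1 and any $\Theta^*=I-B\in\mathcal U(m,\epsilon)$ with $\epsilon\le1/2$. The Hessian preserves each diagonal block formed by a connected component. So $Z$ vanishes between components and can be computed within each one.

Within a component, the off-diagonal sign matrix satisfies $\|s\|_F^2\le2m$. By (4.1), $\|\Delta-s\|_F\le C\epsilon\sqrt m$, and

$$Z_{ij}=c_\alpha(Bs+sB)_{ij}+O(\epsilon^2\sqrt m),\qquad(i,j)\in S^c. \tag{A.10}$$

Summing over the common neighbors $l$ of $i$ and $j$, of which there are at most $m/2$,

$$(Bs+sB)_{ij}=-\sum_ls_{il}s_{jl}(|B_{il}|+|B_{jl}|).$$

The terms with $s_{il}s_{jl}=1$ have total absolute value at most $\sqrt{m/2}\,\|B(e_i+e_j)\|_2\le\epsilon\sqrt m$. The same bound holds for the terms with $s_{il}s_{jl}=-1$, using $e_i-e_j$. The two groups have opposite signs. Hence

$$H_L(\Theta^*)\le c_\alpha\epsilon\sqrt m+C\epsilon^2\sqrt m.$$

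For $\alpha=1,2$, Proposition 1(a) gives $\sqrt m\,\epsilon_L(m,p)\ge1/c_\alpha-Cm^{-1/2}$.

For the reverse inequality, use the matrix (A.8). At its first two hubs, $|(Bs+sB)_{ij}|=2\sqrt k(\epsilon+\epsilon^2)$. By (A.10), its index exceeds one when $\epsilon\sqrt m=1/c_\alpha+Cm^{-1/2}$ with $C$ large enough. Proposition 1(b), together with $c_1=1$ and $c_2=1/2$, proves (b). ∎

**Proof of Proposition 2.** Let $Y$ be uniform on $[-1,1]^p$. Integrating against the Gaussian density gives

$$EL_E(\Theta)=c(\Theta^*)\,E\exp\{\tfrac12\langle\Theta-\Theta^*,YY^T-I/3\rangle\},\qquad c(\Theta^*)>0.$$

The gradient vanishes at $\Theta^*$. The Hessian there is a positive multiple of the covariance operator of $YY^T$. The variables $Y_iY_j$, $i\le j$, are nonconstant and uncorrelated. Hence the Hessian is positive definite and $\Gamma_{S^cS}=0$, so the index is zero.

The summands of $L_E$ and their derivatives are bounded on compact sets of $\Theta$. Thus $L_E$ and its Hessian converge locally uniformly, and $\nabla L_E(\Theta^*)=O_P(n^{-1/2})$. Together with convexity, these are the only properties used in the proof of Proposition 1(a). ∎
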